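\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\W}{\mathbf W}
\newcommand{\PP}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\nn}[1]{\|#1\|_{2,k}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A two-level shifted Laplace preconditioner with a compact coarse stencil:
Wavenumber-independent convergence on a cube at a fixed number of points per wavelength}
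\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Ramos and Nabben proved that the shifted Laplacian with shift $\eps\sim k^2$,
combined with a Galerkin coarse grid correction, gives wavenumber-independent GMRES
convergence for the Helmholtz equation if the coarse mesh size $H$ makes $Hk^2$ small. We
show that, with a different coarse matrix and different transfer operators, it suffices
that $Hk$ be small. The coarse matrix is explicit and has only a $3^d$-point stencil. The
result holds for the standard finite difference discretization of the impedance problem on a
cube in any dimension $d$, with a variable $C^1$ coefficient satisfying a nontrapping
condition, and with exact shifted and coarse solves. It is uniform in the fine mesh size
$h\le H/2$, so both grids may have a fixed number of points per wavelength. The coarse grid
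has complex, nonuniform cell widths, chosen so that it reproduces the dispersion relation
of the fine grid in every direction. The result extends to linear finite elements on
unstructured meshes of the square or cube when $k^3h^2$ is small. The transfer operators are
filters extending over $O(\log^2(1/H))$ coarse cells in each direction, and in general they
cannot be replaced by multilinear interpolation. With the latter, for a constant
coefficient, $\eps\sim k^2$ and fixed small $Hk$, some right-hand sides need at least of order
$\min\{H/h,\log k/\log\log k\}$ iterations, whatever is done on the coarse grid.
\end{abstract}

\section{Introduction}

We consider iterative methods for the interior impedance problem
\begin{equation}\label{eq:helm}
-\Delta u-k^2n\,u=f_1\ \text{ in }\Omega=(0,1)^d,\qquad
\frac{\partial u}{\partial \mathbf n}-iku=f_2\ \text{ on }\Gamma=\partial\Omega,
\end{equation}
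where $k\ge1$ is the wavenumber and $n=n(x)$ describes the medium. Discretization with mesh
size $h$ gives an indefinite complex symmetric system $\A\mathbf u=\mathbf f$. A widely used
preconditioner is the shifted Laplacian $\A_\eps=\A-i\eps\M$, where $\M$ is the mass matrix
\cite{EOV}. It gives $k$-independent GMRES convergence when $\eps/k$ is small \cite{GGS},
but multigrid can invert it only when $\eps$ is of order $k^2$ \cite{CG}.

To reconcile these requirements one adds a coarse grid correction \cite{EN,SLV}:
\begin{equation}\label{eq:B}
\B_\eps=\A_\eps^{-1}\bigl(\I-\A\PP\A_H^{-1}\PP^T\bigr)+\PP\A_H^{-1}\PP^T .
\end{equation}
Here $\PP$ is a prolongation from a grid of mesh size $H$. Garc\'ia Ramos and Nabben
\cite{GRN} analyzed \eqref{eq:B} for nested linear finite element spaces on convex polyhedra,
with $n=1$ and $\A_H=\PP^T\A\PP$. They showed that the field of values of $\A\B_\eps$ stays in a
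small disc about $1$, even for $\eps\sim k^2$, if $Hk^2$ is small. Their experiments suggest
that a bound on $Hk^{3/2}$ is enough. These conditions give coarse problems with $k^{2d}$ and
$k^{3d/2}$ unknowns, whereas $k^d$ unknowns can represent the solution. They also exclude the
common situation in which the fine grid itself has a fixed number of points per wavelength.

Later theory has lowered the coarse dimension by enriching the coarse space. For hybrid
Schwarz methods with coarse elements of degree $p$, Galkowski, Spence and Tournier \cite{GST}
prove a bound of $O(\log k)$ iterations in nontrapping problems when $k(Hk)^{2p}$ is small,
and give numerical evidence that this condition is sharp. Coarse dimensions equal to $k^d$ up
to logarithms are reached with $p\sim\log k$ \cite{GS}, or with multiscale basis functions
whose supports, measured in coarse cells, grow with $k$ \cite{Pet,LXZZ}. In both cases the
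number of basis functions that overlap a given one is unbounded.

A second line of work keeps a small stencil. It reduces the difference between the wave
speeds on the two grids by optimizing the coarse stencil \cite{SAB,Sto}, shifting the coarse
wavenumber \cite{CGX,YT}, or improving the interpolation \cite{DV}. These methods perform
well over large ranges of $k$. However, a remaining difference in speed accumulates with
distance and eventually spoils the correction; see \cite[Section 4]{YT}. This is usually
regarded as unavoidable for $d\ge2$, in view of the theorem of Babu\v ska and Sauter \cite{BS}
on translation-invariant nine-point schemes.

In this paper we show that a compact coarse stencil is no obstacle. We give an explicit
matrix $\A_H$ with $(1+1/H)^d$ rows and a $3^d$-point stencil, and a prolongation $\PP$, such that
\begin{equation}\label{eq:informal}
\|\I-\A\B_\eps\|_{\M^{-1}}\le C\,Hk\qquad\text{whenever } Hk\le c \text{ and } h\le H/2 .
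\end{equation}
This is Theorem \ref{thm:main}. Here $\A$ is the standard finite difference matrix, $n$
satisfies the nontrapping condition \eqref{eq:NT}, $\eps\lesssim k^2$, and $\A_\eps$ and $\A_H$ are
inverted exactly, as in \cite{GRN}. The constants are independent of $k$, $h$ and $H$. Neither
grid has to be free of pollution, because the coarse grid is built to make the same phase
error as the fine one. To our knowledge this is the first proof of $k$-independent
convergence in dimension $d\ge2$ with a $3^d$-point coarse matrix at a fixed number of points per
wavelength. Corollary \ref{cor:fem} carries the result over to linear finite elements on the
square or cube when $k^3h^2$ is small.

Our prolongation is wider than the usual one, and Theorem \ref{thm:lower} shows that some
such change is necessary. For $n=1$, $\eps\sim k^2$, fixed small $Hk$ and $H/h\to\infty$, multilinear
interpolation leads to unbounded iteration counts for \emph{every} coarse solver, including
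dense and nonlinear ones. In that regime, correcting the dispersion of the coarse grid is
therefore not sufficient by itself.

The construction uses several known ideas. Linear elements integrated by the midpoint rule
transmit waves without reflection, whatever their length \cite{GL}. Guddati, Druskin and
Vaziri Astaneh \cite{GDV} used such elements with complex lengths to obtain exponential
accuracy at the ends of a subdomain; theirs is the closest earlier construction. We need
agreement with a given \emph{discrete} wave at \emph{every} node, since the medium varies. We
obtain it by spreading the fine cell width over a half circle in the complex plane, much as
poles are placed in the potential analogue method for filters \cite{Dar}. We then arrange the
widths in van der Corput's bit-reversed order; similar orderings stabilize the Chebyshev
iteration \cite{LF}.

Section 2 describes the discrete problem and proves its stability. Section 3 defines the
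preconditioner and proves the main result. Section 4 contains the lower bound.

\section{Preliminaries: The discrete Helmholtz problem}

Throughout, $k\ge1$, $0<\eps\le c_1k^2$, and $n$ is Lipschitz on $\overline\Omega$ with
$\im n\ge0$. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ depending only on $d$,
$c_1$ and $n$, and $a\sim b$ if $a\lesssim b\lesssim a$.

Let $1/h$ be an integer and $x_r=rh$. For a sequence $u$ put $\delta_ru=u_r-u_{r-1}$ and
$\mu_ru=(u_r+u_{r-1})/2$. The one-dimensional matrices are given by
\begin{equation}\label{eq:fine}
v^TSu=\sum_{r=1}^{1/h}\frac{\delta_ru\,\delta_rv}{h},\quad
v^TMu=\sum_{r=1}^{1/h}h\,\mu_ru\,\mu_rv+\frac{h^2}4v^TSu,\quad
v^TNu=u_0v_0+u_{1/h}v_{1/h}.
\end{equation}
Thus $M$ is the diagonal matrix of the trapezoidal rule. Set $L=M^{-1}(S-ikN)$. Let $D$ and
$\Delta_h$ be the first and second central differences. Then $Lu=-\Delta_hu$ at all nodes, if
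the two ghost values are defined by
\begin{equation}\label{eq:ghost}
(D+ik)u(0)=0,\qquad (D-ik)u(1)=0 .
\end{equation}

In $d$ dimensions, a subscript $\nu$ indicates that an operator acts in the $\nu$th variable. We
define
\[
\cL=\sum_{\nu=1}^dL_\nu,\quad \cA=\cL-k^2n,\quad \cA_\eps=\cA-i\eps,\quad
\M=M^{\otimes d},\quad \A=\M\cA,\quad \A_\eps=\M\cA_\eps .
\]
This is the standard $(2d+1)$-point scheme. We use the bilinear pairing
$\langle u,v\rangle=v^T\M u$, for which $\cA$ is symmetric, and the inner product
$(u,v)=\langle u,\bar v\rangle$ with norm $\|\cdot\|$. Let $\nabla_\nu$ be the forward difference
and $\Gamma_\nu$ the union of the faces $x_\nu=0$ and $x_\nu=1$. With $L^0=M^{-1}S$ and
$L^1=M^{-1}N$, put
\[
\|\nabla_\nu u\|^2=(L^0_\nu u,u),\quad \|u\|_{\Gamma_\nu}^2=(L^1_\nu u,u),\quad
|u|^2=\sum_\nu\|\nabla_\nu u\|^2,\quad \|u\|_\Gamma^2=\sum_\nu\|u\|^2_{\Gamma_\nu}.
\]
Then
\begin{equation}\label{eq:energy}
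(\cA u,u)=|u|^2-k^2(nu,u)-ik\|u\|_\Gamma^2 .
\end{equation}
Finally, let $\nn z=\|\cL z\|+k^2\|z\|$.

\begin{lemma}\label{lem:reg}
Every grid function satisfies $\sum_\nu\|L_\nu z\|^2\le\|\cL z\|^2$ and $k|z|\le\nn z$.
\end{lemma}
\begin{proof}
For $\nu\ne\tau$ the Hermitian part of $L_\nu^*L_\tau$ is $L_\nu^0L_\tau^0+k^2L_\nu^1L_\tau^1$. Each
term is a product of commuting nonnegative operators, which proves the first claim. The
second follows from $|z|^2=\re(\cL z,z)$.
\end{proof}

\subsection{Stability at a fixed number of points per wavelength}

If $\cA$ is invertible we set $\Cs=1+k\|\cA^{-1}\|$. Let $X=x-(\frac12,\dots,\frac12)$. We call $n$
\emph{nontrapping} if
\begin{equation}\label{eq:NT}
n\in C^1(\overline\Omega;\mathbb R)\quad\text{and}\quad 2n+X\cdot\nabla n>0\ \text{ on }\overline\Omega .
\end{equation}
This is the usual condition for the continuous problem \cite{GPS}, and it holds for $n=1$.
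The next proof is a discrete version of the Rellich multiplier argument \cite{Mel,GPS}.

\begin{proposition}\label{prop:stab}
If $n$ is nontrapping and $kh$ is sufficiently small, then $\cA$ is invertible and $\Cs\lesssim1$.
\end{proposition}
\begin{proof}
Let $\cA u=f$. We test with $\sum_\nu X_\nu D_\nu u$, using the ghost values \eqref{eq:ghost}. With
$\sum''$ denoting a sum whose end terms are halved, we have
\[
{\sum_{r}}''g_r(c_{r+1/2}-c_{r-1/2})
=\Bigl[g_r\frac{c_{r+1/2}+c_{r-1/2}}2\Bigr]_{r=0}^{r=1/h}-\sum_{r=0}^{1/h-1}(g_{r+1}-g_r)c_{r+1/2}.
\]
Apply this in direction $\nu$ with $g=X_\nu$. First take for $c$ the squared modulus of $\nabla_\nu u$.
Then take
\[
c_{r+1/2}=\re(v_r\bar v_{r+1})=\tfrac12\bigl(|v_r|^2+|v_{r+1}|^2-|v_{r+1}-v_r|^2\bigr)
\]
with $v=\nabla_\tau u$, $\tau\neq\nu$. The results are
\begin{align*}
2\re(L_\nu u,X_\nu D_\nu u)&=\|\nabla_\nu u\|^2-\tfrac{k^2}2\|u\|_{\Gamma_\nu}^2
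 -\tfrac{h^2}8\|L_\nu u\|^2_{\Gamma_\nu},\\
2\re(L^0_\tau u,X_\nu D_\nu u)&\ge-\|\nabla_\tau u\|^2+\tfrac12\|\nabla_\tau u\|_{\Gamma_\nu}^2
 -\tfrac{h^2}4\re(L_\tau^0u,L_\nu u)_{\Gamma_\nu}.
\end{align*}
Put $a_\nu=\sum_{\tau\ne\nu}L^0_\tau u$ and
$b_\nu=a_\nu+L_\nu u=f+k^2nu+ik\sum_{\tau\ne\nu}L^1_\tau u$. For fixed $\nu$, the terms with $h^2$ add up to
$\frac{h^2}8(\|a_\nu\|^2_{\Gamma_\nu}-\|b_\nu\|_{\Gamma_\nu}^2)$. Since $\|hL^1\|=2$,
\[
h\|b_\nu\|_{\Gamma_\nu}\lesssim h^{1/2}\|f\|+k\|u\|_\Gamma .
\]
The remaining part of $L_\tau$ contributes
\[
k|(L^1_\tau u,X_\nu D_\nu u)|\lesssim k\|u\|_\Gamma\bigl(\|\nabla_\nu u\|_{\Gamma_\tau}+k\|u\|_\Gamma\bigr).
\]
The summation formula with $g=nX_\nu$ and $v=u$ gives
\begin{align*}
-2k^2\re(nu,X_\nu D_\nu u)={}&k^2\bigl(\partial_\nu(nX_\nu)u,u\bigr)+o(1)\bigl(k^2\|u\|^2+|u|^2\bigr)\\
&+O\bigl(k^2\|u\|_\Gamma^2+k\|u\|_\Gamma\, h\|b_\nu-a_\nu\|_{\Gamma_\nu}\bigr),
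\end{align*}
where $o(1)\to0$ as $kh\to0$, because $\nabla n$ is uniformly continuous and $h\le kh$.

Add these relations. By Young's inequality, the nonnegative boundary terms absorb the
factors $\|\nabla_\nu u\|_{\Gamma_\tau}$ and $h\|a_\nu\|_{\Gamma_\nu}$. We obtain
\[
(2-d)|u|^2+k^2\bigl((dn+X\cdot\nabla n)u,u\bigr)\le o(1)\bigl(k^2\|u\|^2+|u|^2\bigr)
+C\bigl(\|f\|(|u|+k\|u\|)+k^2\|u\|_\Gamma^2+h\|f\|^2\bigr).
\]
By \eqref{eq:energy}, $|u|^2=k^2(nu,u)+\re(f,u)$ and $k\|u\|_\Gamma^2\le\|f\|\|u\|$. Hence
\eqref{eq:NT} gives $k^2\|u\|^2\lesssim k\|u\|\|f\|+\|f\|^2$ for small $kh$, so
$k\|u\|\lesssim\|f\|$.
\end{proof}

\subsection{The shifted Laplacian and GMRES}

Let $\cC=\PP\A_H^{-1}\PP^T\M$ and $T=I-\cA\cA_\eps^{-1}=-i\eps\cA_\eps^{-1}$. By \eqref{eq:energy},
$\im(\cA_\eps u,u)\le-\eps\|u\|^2$. Therefore
\begin{equation}\label{eq:T}
\|T\|\le1,\qquad \cA T=T\cA=-i\eps(I-T),\qquad \nn{Tg}\lesssim k^2\|g\| .
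\end{equation}
From \eqref{eq:B} we get $\I-\A\B_\eps=\M\,T(I-\cA\cC)\,\M^{-1}$. In the norm
$\|\mathbf r\|_{\M^{-1}}^2=\mathbf r^*\M^{-1}\mathbf r$ used in \cite{GRN}, this gives
\begin{equation}\label{eq:error}
\|\I-\A\B_\eps\|_{\M^{-1}}=\|T(I-\cA\cC)\| .
\end{equation}
If this number is at most $\gamma<1$, the field of values of $\A\B_\eps$ lies in the disc of
radius $\gamma$ about $1$. The residual polynomial $(1-z)^m$ then shows that $m$ steps of GMRES
reduce the residual at least by the factor $\gamma^m$. The entries of the diagonal matrix $\M$
differ by at most a factor $2^d$, so the same holds in the Euclidean inner product with
$2^{d/2}\gamma$ in place of $\gamma$.

\section{A two-level preconditioner with a dispersion-matched coarse grid}

We define the coarse grid first, then the coarse matrix, and then the prolongation. Let
$J=1/H=2^{\sigma+1}$ with an integer $\sigma\ge3$, and assume $q=H/h\ge2$ and $kH\le1$. The ratio $q$ need
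not be an integer. Set
\[
\beta=\frac{\pi}{2q},\qquad R=h\cot\frac\beta2,\qquad
\alpha(t)=\arcsin\frac{\tan\beta t}{\tan\beta}\quad(-1\le t\le1).
\]
Note that $H\le R\le4H/\pi$. Let $\operatorname{rev}$ reverse the $\sigma$ binary digits of an integer in
$[0,2^\sigma)$. The $J$ coarse cells come in $J/2$ consecutive pairs, with widths
\begin{equation}\label{eq:widths}
H_{2p-1}=Re^{i\alpha(t_p)},\quad H_{2p}=Re^{-i\alpha(t_p)},\qquad
t_p=-1+\frac{2\operatorname{rev}(p-1)+1}{2^\sigma},\quad 1\le p\le J/2 .
\end{equation}
We associate pair $p$ with the point $y_p=2Hp$. For $v,w\in\mathbb C^{J+1}$ define, in analogy with
\eqref{eq:fine},
\[
v^TS_pw=\sum_{j=2p-1}^{2p}\frac{\delta_jw\,\delta_jv}{H_j},\qquad
v^TM_pw=\sum_{j=2p-1}^{2p}H_j\,\mu_jw\,\mu_jv+\frac{h^2}4v^TS_pw .
\]
The last term contains the \emph{fine} mesh size. Put $S_H=\sum_pS_p$, $M_H=\sum_pM_p$,
$v^TN_Hw=w_0v_0+w_Jv_J$ and $\M_H=M_H^{\otimes d}$. The coarse matrix is
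\begin{equation}\label{eq:AH}
\A_H=\sum_{\nu=1}^dM_H^{\otimes(\nu-1)}\otimes(S_H-ikN_H)\otimes M_H^{\otimes(d-\nu)}
-k^2\sum_{p_1,\dots,p_d}n(y_{p_1},\dots,y_{p_d})\,M_{p_1}\otimes\dots\otimes M_{p_d}.
\end{equation}
All factors are symmetric and tridiagonal, so $\A_H$ is complex symmetric with a $3^d$-point
stencil.

The coarse counterpart of the fine grid wave $e^{i\xi x}$ is the vector $\psi(\xi)$ given by
\begin{equation}\label{eq:psi}
\psi_0=1,\qquad \psi_j=\frac{1+i\zeta H_j/2}{1-i\zeta H_j/2}\,\psi_{j-1},\qquad
\zeta=\frac2h\tan\frac{\xi h}2 .
\end{equation}
Fix a real even function $\chi$ of Gevrey class $2$, supported in $[-\frac12,\frac12]$, with
$\chi(0)=1$. For $v$ on $h\mathbb Z$ define the coarse vector
\[
Fv=\frac1{2\pi}\int\chi(H\xi)\,\psi(\xi)\,\hat v(\xi)\,d\xi,\qquad
\hat v(\xi)=h\sum_rv_re^{-i\xi x_r}.
\]
To apply $F$ to a grid function $z$ on $[0,1]$, we extend $z$ to $\tilde z$ on $[-1,2]$ by the
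method of images for the condition \eqref{eq:ghost}. On the left,
\begin{equation}\label{eq:ext}
\tilde z_{-r}=z_r+g_r,\qquad g_0=0,\quad g_1=2ikhz_0,\quad g_{r+1}=g_{r-1}+2ikh(g_r+2z_r),
\end{equation}
and on the right we use the mirror image of this rule. Fix $\eta\in C_c^\infty(-\frac12,\frac32)$ with
$\eta=1$ on $[-\frac14,\frac54]$. The transfer operators are
\begin{equation}\label{eq:P}
Wz=F(\eta\tilde z),\qquad P=M^{-1}W^TM_H,\qquad \W=W^{\otimes d},\qquad \PP=P^{\otimes d}.
\end{equation}
With $\langle v,w\rangle_H=w^T\M_Hv$ we have
\[
\langle\PP w,z\rangle=\langle w,\W z\rangle_H,\qquad \cC=\PP\A_H^{-1}\M_H\W .
\]

\begin{theorem}\label{thm:main}
Let $n$ be Lipschitz with $\im n\ge0$, let $0<\eps\le c_1k^2$, and let $\A$ be the finite
difference matrix of Section 2, assumed invertible. Let $1/H$ be a power of two, $h\le H/2$, and
define $\B_\eps$ by \eqref{eq:B}, \eqref{eq:AH} and \eqref{eq:P}. There are $c,C>0$, depending only on
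$d$, $c_1$ and $n$, such that if $\Cs Hk\le c$, then $\A_H$ is invertible and
\[
\|\I-\A\B_\eps\|_{\M^{-1}}\le C\,\Cs\,Hk .
\]
If $n$ is nontrapping, there is $c'>0$, with the same dependence, such that $Hk\le c'$ alone implies
that $\A$ and $\A_H$ are invertible and that GMRES applied to $\A\B_\eps\mathbf g=\mathbf f$
satisfies $\|\mathbf r_m\|\le2^{-m}\|\mathbf r_0\|$. This holds both for the $\M^{-1}$ and for the
Euclidean inner product.
\end{theorem}

\noindent\textbf{Outline of the proof of Theorem \ref{thm:main}.}
The entries of $\A_H$ are far from those of a Galerkin matrix, so we compare the two levels
through the waves that they carry.
\begin{enumerate}
\item Lemma \ref{lem:phase} shows that the phase difference between $\psi(\xi)$ and $e^{i\xi x}$
stays bounded along the grid and is small at its end.
\item Lemma \ref{lem:real} gives coordinates in which $S_H$ and $M_H$ are real and nonnegative.
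This provides norms and an energy identity on the coarse grid.
\item Lemmas \ref{lem:local} and \ref{lem:inverse} show that $\W$ and $\PP$ are bounded and
localized, and are nearly inverse to each other on smooth functions.
\item Lemma \ref{lem:commute} shows that $\W$ intertwines the two Helmholtz operators up to a
relative error $O(H)$. This is small enough to survive the factor $k$ lost in inverting them.
\item A duality argument in the manner of Schatz \cite{Sch} gives the stability of $\A_H$, and
then the bound on \eqref{eq:error}.
\end{enumerate}

\begin{lemma}[Matching of the phases]\label{lem:phase}
For complex $\xi$ with $|\xi|H\le1$ we have $|\zeta|R/2\le2/\pi$ and
$\psi_{2p}(\xi)=\exp\bigl(i\xi y_p+i\theta_p(\xi)\bigr)$. The functions $\theta_p$ are odd and analytic, and,
with $\Theta=\theta_{J/2}$,
\[
|\theta_p(\xi)|\lesssim H|\xi|\quad\text{for all }p,\qquad |\Theta(\xi)|\lesssim H^{3/2}|\xi| .
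\]
\end{lemma}
\begin{proof}
Let $\rho=h/R=\tan(\beta/2)$. Differentiating $\tan\beta t=\tan\beta\sin\alpha$ gives
\[
\frac{dt}{d\alpha}=\frac2\beta\,\frac{\rho(1-\rho^2)\cos\alpha}{(1-\rho^2)^2+4\rho^2\sin^2\alpha}
=\frac2\beta\re\frac{\rho e^{i\alpha}}{1-\rho^2e^{2i\alpha}}
=\frac2\beta\sum_{l\text{ odd}}\rho^l\cos l\alpha ,
\]
where $l$ runs over the positive odd integers. The functions $\cos l\alpha$ are orthogonal on
$(-\frac\pi2,\frac\pi2)$ with squared norm $\frac\pi2$. Hence $\varphi_l(t)=\cos l\alpha(t)$ has mean value
\begin{equation}\label{eq:moment}
\frac12\int_{-1}^1\varphi_l(t)\,dt=q\rho^l\qquad(l\text{ odd}).
\end{equation}
In other words, $H_{2p-1}^l+H_{2p}^l$ equals $2qh^l$ on average, for every odd $l$.

Since $\varphi_l$ is even, its $2$-periodic extension is continuous. Uniformly in
$\beta\in(0,\frac\pi4]$,
\[
|\varphi_l'(t)|\lesssim l(1-|t|)^{-1/2},\qquad|\varphi_l''(t)|\lesssim l^2(1-|t|)^{-3/2}.
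\]
Integrate by parts once on $[-1,1]$, and once more on the set where $1-|t|>1/|m|$. This shows
that the $m$th Fourier coefficient of $\varphi_l$ is $O(l^2|m|^{-3/2})$. A sum over $2^s$ equally spaced
points of a period sees only the frequencies divisible by $2^s$. By \eqref{eq:moment}, such a sum of
$\varphi_l-q\rho^l$ is therefore $O(l^22^{-s/2})$.

If $p-1$ runs through a block $[a2^s,(a+1)2^s)$ of integers, the points $t_p$ form such an equally
spaced set. Every initial segment of integers is a union of blocks with distinct $s$. Thus
\[
e_l(p)=\sum_{p'\le p}\bigl(\varphi_l(t_{p'})-q\rho^l\bigr)\quad\text{satisfies}\quad
|e_l(p)|\lesssim l^2,\qquad|e_l(J/2)|\lesssim l^2H^{1/2}.
\]
For $|\xi|H\le1$ we have $|\zeta|R/2\le\tan\frac1{2q}/\tan\frac\pi{4q}\le2/\pi$. The $j$th factor in
\eqref{eq:psi} is $\exp(2i\arctan(\zeta H_j/2))$, and $2H\xi=4q\arctan(\zeta h/2)$. Expanding the arctangents gives
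\[
\theta_p(\xi)=4\sum_{l\text{ odd}}\frac{(-1)^{(l-1)/2}}{l}\,e_l(p)\Bigl(\frac{\zeta R}2\Bigr)^l,
\]
and both bounds follow.
\end{proof}

For real $\xi$ the last series converges whenever $|\xi|H<\pi/2$. So no phase error accumulates for
waves with more than four coarse points per wavelength.

\begin{lemma}[Real coordinates]\label{lem:real}
For pair $p$ let $\ell_p=H_{2p-1}+H_{2p}>0$ and
\begin{gather*}
Q_1=\frac{w_{2p}-w_{2p-2}}{\sqrt{\ell_p}},\qquad
Q_2=\frac R{\sqrt{\ell_p}}\Bigl(\frac{\delta_{2p-1}w}{H_{2p-1}}-\frac{\delta_{2p}w}{H_{2p}}\Bigr),\\
U_1=\sqrt{\ell_p}\,\frac{w_{2p-2}+w_{2p}}2+\frac R2Q_2,\qquad U_2=-\frac R2Q_1 .
\end{gather*}
Write $Q_pw=(Q_1,Q_2)$ and $\Lambda_pw=(U_1,U_2,\frac h2Q_1,\frac h2Q_2)$. Then, with the bilinear dot
product,
\[
v^TS_pw=Q_pv\cdot Q_pw,\qquad v^TM_pw=\Lambda_pv\cdot\Lambda_pw .
\]
The values at the even nodes and the numbers $Q_2$ of all pairs are coordinates on $\mathbb C^{J+1}$.
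In these coordinates $Q_p$ and $\Lambda_p$ are real matrices.
\end{lemma}
\begin{proof}
Take $p=1$ for brevity. Since $H_1H_2=R^2$,
\[
H_1a^2+H_2b^2=\frac{(H_1a+H_2b)^2+R^2(a-b)^2}{\ell_1}.
\]
With $a=\delta_1w/H_1$ and $b=\delta_2w/H_2$ this is the formula for $S_1$. With $a=\mu_1w$ and $b=\mu_2w$ we
find $H_1a+H_2b=\sqrt{\ell_1}\,U_1$ and $R(a-b)=\sqrt{\ell_1}\,U_2$, which gives the formula for $M_1$.
The coefficient of $w_1$ in $Q_2$ is $\sqrt{\ell_1}/R\ne0$, so $Q_2$ can replace $w_1$ as a coordinate.
\end{proof}

Let $w^\dagger$ be the vector obtained by conjugating these coordinates. We define
\[
\|w\|^2=\langle w,w^\dagger\rangle_H=\sum_p|\Lambda_pw|^2,\qquad |w|^2=\sum_p|Q_pw|^2,\qquad
\|w\|^2_\Gamma=|w_0|^2+|w_J|^2 .
\]
The first is a Hilbert norm, and it equals its own dual norm under $\langle\cdot,\cdot\rangle_H$. In $d$
dimensions we use tensor products, exactly as on the fine grid, and write $\Lambda_{\mathbf p}$ and
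$y_{\mathbf p}$ for $\mathbf p=(p_1,\dots,p_d)$. The form $a_H(v,w)=w^T\A_Hv$ then satisfies
\begin{equation}\label{eq:cenergy}
a_H(w,w^\dagger)=|w|^2-k^2\sum_{\mathbf p}n(y_{\mathbf p})|\Lambda_{\mathbf p}w|^2-ik\|w\|_\Gamma^2 .
\end{equation}

From now on $E(x)=\exp(-c\sqrt{|x|/H})$, where $c>0$ may decrease from line to line. We use the
following standard consequence of the Gevrey regularity of $\chi$. If $b$ is analytic and bounded by $1$
for $|\xi|H\le1$, then
\begin{equation}\label{eq:decay}
\Bigl|\int\chi(H\xi)\,b(\xi)\,e^{i\xi x}\,d\xi\Bigr|\lesssim H^{-1}E(x).
\end{equation}
In particular $F$ extends to bounded sequences. Let $W_0z$ be $F$ applied to the even $2$-periodic
extension of $z$.

\begin{lemma}[Localization]\label{lem:local}
In one dimension the following hold.
\begin{enumerate}
\item[(a)] The function $(D+ik)\tilde z$ is odd about $0$ on $(-1,1)$, and $(D-ik)\tilde z$ is odd about $1$ on
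$(0,2)$. Moreover $-\Delta_h\tilde z=\widetilde{Lz}$ on $(-1,2)$, and $|g_r|\lesssim kh\sum_{s<r}|z_s|$.
\item[(b)] Both $W$ and $W_0$ satisfy
\begin{equation}\label{eq:kernel}
\Lambda_pWz=h\sum_{r=0}^{1/h}K_{pr}z_r\quad\text{with}\quad|K_{pr}|\lesssim H^{-1/2}E(y_p-x_r).
\end{equation}
Furthermore $\|W\|=\|P\|\lesssim1$ and $\|W-W_0\|\lesssim kH$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For any extension, put $g_r=\tilde z_{-r}-\tilde z_r$. The sum of the values of $(D+ik)\tilde z$ at $\pm x_r$ is
\[
-\frac{g_{r+1}-g_{r-1}}{2h}+ik(g_r+2z_r).
\]
So oddness is equivalent to \eqref{eq:ext}, and the right end is symmetric. In particular
\eqref{eq:ghost} holds, and $-\Delta_h\tilde z=Lz$ on $[0,1]$. The operator $\Delta_h$ preserves the two oddness
properties, and these determine the extension. Hence $-\Delta_h\tilde z=\widetilde{Lz}$. The characteristic
roots $ikh\pm\sqrt{1-k^2h^2}$ of the recursion have modulus one and are uniformly separated, because
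$kh\le\frac12$. This gives the bound on $g_r$.

(b) By \eqref{eq:psi},
\begin{equation}\label{eq:box}
\delta_j\psi=i\zeta H_j\,\mu_j\psi .
\end{equation}
For $w=\psi$, the proof of Lemma \ref{lem:real} therefore gives $(Q_1,Q_2)=i\zeta(U_1,U_2)$. It follows that
\[
U_1=\frac{\sqrt{\ell_p}\,(\psi_{2p-2}+\psi_{2p})}{2(1-\zeta^2R^2/4)},\qquad U_2=-\frac{i\zeta R}2U_1 .
\]
By Lemma \ref{lem:phase}, $e^{-i\xi y_p}\Lambda_p\psi(\xi)$ is analytic and $O(H^{1/2})$ for $|\xi|H\le1$. By
\eqref{eq:decay}, $\Lambda_pF$ has a kernel bounded as in \eqref{eq:kernel} on all of $h\mathbb Z$.

The images of $x_r\in[0,1]$ are no closer to $y_p$ than $x_r$ is, so summing over them gives
\eqref{eq:kernel} for $W_0$. The difference $W-W_0$ has two sources. The cutoff $\eta$ affects only points at
distance at least $\frac14$ from $[0,1]$. By (a), the term $g$ at the left end contributes a kernel bounded by
\[
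Ckh\sum_{s>r}H^{-1/2}E(y_p+x_s)\lesssim kH\cdot H^{-1/2}E(y_p-x_r),
\]
and the right end is similar. So $W-W_0$ satisfies \eqref{eq:kernel} with an extra factor $kH$. The norm
bounds follow from Schur's test.
\end{proof}

\begin{lemma}[Approximate inverses]\label{lem:inverse}
For all fine grid functions $z$ and coarse vectors $w$,
\[
\|z-\PP\W z\|\lesssim H(|z|+k\|z\|),\qquad\|w-\W\PP w\|\lesssim H(|w|+k\|w\|).
\]
\end{lemma}
\begin{proof}
Since $W$ and $P$ are bounded, a telescoping sum over the directions reduces the claim to $d=1$. By Lemma
\ref{lem:local}(b) we may replace $W$ by $W_0$ and $P$ by $P_0=M^{-1}W_0^TM_H$.

We first consider constants. We have $W_0\mathbf1=\chi(0)\psi(0)=\mathbf1$. By \eqref{eq:box},
$\langle\psi,\mathbf1\rangle_H=(\psi_J-1)/(i\zeta)$. The functions $\phi_m=\cos\pi mx$, $0\le m\le1/h$, form an
orthogonal basis with $\|\phi_m\|\sim1$. For $m\ge1$,
\[
\langle W_0\phi_m,\mathbf1\rangle_H=(-1)^m\chi(\pi mH)\frac{\sin\Theta(\pi m)}{\zeta(\pi m)}=O(H^{3/2}),
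\]
and only $O(1/H)$ of these numbers are nonzero. Also
$\langle W_0\phi_0,\mathbf1\rangle_H=1+\Theta'(0)=1+O(H^{3/2})$. Hence $\|P_0\mathbf1-\mathbf1\|\lesssim H$.

Let $G=W_0P_0$. Then $\|G\mathbf1-\mathbf1\|\lesssim H$, and \eqref{eq:kernel} gives
$|\Lambda_pGv|\lesssim\sum_{p'}E(y_p-y_{p'})|\Lambda_{p'}v|$. Write
\[
\Lambda_p(Gw-w)=\Lambda_p(G-I)(w-w_{2p}\mathbf1)+w_{2p}\,\Lambda_p(G\mathbf1-\mathbf1).
\]
Since $\ell_s\le2R\lesssim H$, Lemma \ref{lem:real} gives
\[
|\Lambda_{p'}(w-w_{2p}\mathbf1)|\lesssim H\sum_{s=\min(p,p')}^{\max(p,p')}|Q_sw| .
\]
By Young's inequality for convolutions, the first term has $\ell^2$ norm $O(H|w|)$. The same estimate
gives $\|w-w_{2p}\mathbf 1\|\lesssim|w|$. As $\|\mathbf1\|^2=\sum_p\ell_p\sim1$, we get $|w_{2p}|\lesssim\|w\|+|w|$. So the second
term has $\ell^2$ norm $O(H(\|w\|+|w|))$. This proves the second inequality.

The first is proved in the same way. The kernel of $P_0W_0$ is $O(H^{-1}E(x_r-x_s))$, we have
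$\|P_0W_0\mathbf1-\mathbf1\|\lesssim H$, and at the node $x_r$ we subtract $z_r\mathbf1$ from $z$.
\end{proof}

\begin{lemma}[Intertwining]\label{lem:commute}
For all fine grid functions $z$ and coarse vectors $w$,
\[
\bigl|a_H(\W z,w)-\langle\W\cA z,w\rangle_H\bigr|\lesssim H\,\nn z\,\bigl(\|w\|+\|w\|_\Gamma\bigr).
\]
\end{lemma}
\begin{proof}
We first prove the one-dimensional estimate
\begin{equation}\label{eq:1d}
\bigl|w^T(S_H-ikN_H)Wz-\langle WLz,w\rangle_H\bigr|\lesssim H\,\nn z\,\bigl(\|w\|+\|w\|_\Gamma\bigr).
\end{equation}
The symbol of $-\Delta_h$ is $\lambda=\zeta^2/(1+h^2\zeta^2/4)$, and that of $D$ is
$i\omega$ with $\omega=h^{-1}\sin\xi h=(1-h^2\lambda/4)\zeta$. By \eqref{eq:box} and the product rule
$\delta_j(\psi w)=\mu_j\psi\,\delta_jw+\delta_j\psi\,\mu_jw$,
\[
w^T(S_H-\lambda M_H)\psi
=\Bigl(1-\frac{h^2\lambda}4\Bigr)\sum_j\Bigl(\frac{\delta_j\psi\,\delta_jw}{H_j}-\zeta^2H_j\,\mu_j\psi\,\mu_jw\Bigr)
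=i\omega\,(\psi_Jw_J-\psi_0w_0).
\]
Let $v=\eta\tilde z$. Multiplying by $\chi(H\xi)\hat v(\xi)/2\pi$ and integrating gives the exact identity
\begin{equation}\label{eq:green}
w^T(S_H-ikN_H)Fv-\langle F(-\Delta_hv),w\rangle_H
=\bigl(F(D-ik)v\bigr)_J\,w_J-\bigl(F(D+ik)v\bigr)_0\,w_0 .
\end{equation}

By Lemma \ref{lem:local}(a), the discrete $L^2$ norms of $\tilde z$ and $\Delta_h\tilde z$ are
$O(k\nn z)$. The same then holds for the first differences of $\tilde z$, and for $v$, $Dv$ and $\Delta_hv$. Since
$k\le1/H$, any contribution that involves a kernel \eqref{eq:decay} only at distances of at least $\frac18$ is
$O(H\nn z)$. We call such contributions negligible. There are three of them.
\begin{itemize}
\item The function $-\Delta_hv-\eta\widetilde{Lz}$ vanishes on $[-\frac18,\frac98]$. So $F(-\Delta_hv)-WLz$ is
negligible in norm.
\item The functional $u\mapsto(Fu)_0$ has an even kernel, and $(D+ik)v$ is odd on $[-\frac18,\frac18]$. So the
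coefficient of $w_0$ in \eqref{eq:green} is negligible.
\item Write $\psi_J=e^{i\xi}+e^{i\xi}(e^{i\Theta}-1)$. The first summand gives a kernel that is even about $1$, so its
contribution to the coefficient of $w_J$ is negligible.
\end{itemize}
It remains to treat the second summand. By Lemma \ref{lem:phase}, $(e^{i\Theta}-1)/(i\omega)$ is analytic and
$O(H^{3/2})$ for $|\xi|H\le1$. By \eqref{eq:decay}, its contribution is bounded by
\begin{equation}\label{eq:last}
CH^{1/2}\,h\sum_rE(x_r-1)\,\bigl|D(D-ik)v\,(x_r)\bigr| .
\end{equation}
Divide the line into intervals $I_s$, $s\in\mathbb Z$, of length $1/k$ and centre $1+s/k$. Let $I_s'$ be the union of $I_s$
and its two neighbours. Interpolation of first differences and Lemma \ref{lem:local}(a) give
\[
\|D(D-ik)v\|_{I_s}\lesssim\|\Delta_hv\|_{I_s'}+k^2\|v\|_{I_s'}\lesssim(1+|s|)\,\nn z .
\]
Here we used the bound on $g_r$ at the right end if $I'_s\subset[\frac78,\frac98]$. Otherwise $k\lesssim1+|s|$, and we
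used $\|v\|\lesssim k\|z\|$ and $\|\Delta_hv\|\lesssim k\nn z$. Since $kH\le1$, the discrete $L^2$ norm of $E(\cdot-1)$ on
$I_s$ is $O(H^{1/2}(1+|s|)^{-3})$. So \eqref{eq:last} is $O(H\nn z)$, and \eqref{eq:1d} follows.

The norm of a tensor product of bilinear forms on Hilbert spaces is the product of their norms. We apply
\eqref{eq:1d} in direction $\nu$ and $\|W\|\lesssim1$ in the other directions. Summing over $\nu$ and using Lemma
\ref{lem:reg} proves the claim for the terms without $n$. The terms with $n$ differ by
\[
k^2\sum_{\mathbf p}\Lambda_{\mathbf p}\W\bigl((n-n(y_{\mathbf p}))z\bigr)\cdot\Lambda_{\mathbf p}w .
\]
Since $|n(x)-n(y_{\mathbf p})|\lesssim|x-y_{\mathbf p}|$, the bound \eqref{eq:kernel} and Schur's test show that this is
$O(Hk^2\|z\|\|w\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\A_Hw=\M_Hg$ for coarse vectors $w$ and $g$, and put $Y=\|w\|+\|g\|/k$. The imaginary and real
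parts of \eqref{eq:cenergy} give $\|w\|_\Gamma\le Y$ and $|w|\lesssim kY$. By Lemma \ref{lem:commute} and the
symmetry of $a_H$,
\begin{equation}\label{eq:dual}
\langle\PP w,\cA z\rangle=\langle g,\W z\rangle_H+O\bigl(H\nn z\,Y\bigr)\qquad\text{for all }z .
\end{equation}

Choose $z=\cA^{-1}\overline{\PP w}$. Then $\|z\|\le\Cs\|\PP w\|/k$ and $\nn z\lesssim k\Cs\|\PP w\|$, so
\[
\|\PP w\|\lesssim\Cs\|g\|/k+\Cs Hk\,Y .
\]
Lemma \ref{lem:inverse} gives $\|w\|\lesssim\|\PP w\|+HkY$. If $\Cs Hk$ is small enough, the terms with $Y$ can be
absorbed, and
\begin{equation}\label{eq:cstab}
\|w\|\le Y\lesssim\Cs\|g\|/k .
\end{equation}
Taking $g=0$ shows that $\A_H$ is invertible.

Now let $f$ be a fine grid function and $g=\W f$, so that $\PP w=\cC f$. By \eqref{eq:dual} and \eqref{eq:cstab},
\[
\langle f-\cA\cC f,z\rangle=\langle f,z-\PP\W z\rangle+O\bigl(\Cs Hk^{-1}\nn z\|f\|\bigr).
\]
Lemmas \ref{lem:inverse} and \ref{lem:reg} bound the first term on the right by $CHk^{-1}\nn z\|f\|$. Hence
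\begin{equation}\label{eq:approx}
|\langle f-\cA\cC f,z\rangle|\lesssim\Cs Hk^{-1}\nn z\,\|f\|\qquad\text{for all }f,z .
\end{equation}
Take $z=Tu$ with $u$ arbitrary. Since $T$ is symmetric, \eqref{eq:T} gives $\|T(I-\cA\cC)\|\lesssim\Cs Hk$. By
\eqref{eq:error} this is the first assertion. The second follows from Proposition \ref{prop:stab}, which
applies because $kh\le kH$, and from the discussion after \eqref{eq:error}.
\end{proof}

\begin{remark}[Banded transfer operators]
By \eqref{eq:T} and \eqref{eq:cstab}, a change of norm $O(H)$ in $W$ changes \eqref{eq:error} by
$O(\Cs Hk)$. The entries of $W$ are $O(hH^{-1}E(jH-x_r))$, by the argument of Lemma \ref{lem:local} applied to
$\psi_j$. Since $\ell_p\gtrsim H^{3/2}$, the coarse norm is bounded by a fixed power of $1/H$ times the maximum norm. So the
theorem remains true if we drop all entries with $|jH-x_r|>C'H\log^2(1/H)$, for $C'$ large enough. Applied one
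direction at a time, $\PP$ and $\PP^T$ then cost $O(h^{-d}\log^2(1/H))$ operations.
\end{remark}

\begin{remark}[Inexact shifted solves]
Since $\|\cL\|\lesssim h^{-2}$, \eqref{eq:approx} gives $\|I-\cA\cC\|\lesssim\Cs Hk\,(kh)^{-2}$. Suppose that $\cA_\eps^{-1}$ is
replaced by an operator $\mathcal D$ with $\|I-\cA_\eps\mathcal D\|\le(kh)^2$. As $\|\cA\cA_\eps^{-1}\|\le2$, the bound of
the theorem persists with a larger constant. At a fixed number of fine grid points per wavelength, this
inner tolerance does not depend on $k$.
\end{remark}

We now return to the finite element setting of \cite{GRN}.

\begin{corollary}\label{cor:fem}
Let $d\in\{2,3\}$, let $n$ be nontrapping and $\eps\sim k^2$. Let $\A$, $\A_\eps$ and $\M$ be the Galerkin matrices of linear
finite elements on a shape-regular triangulation of $\Omega=(0,1)^d$ with mesh size $h$. If $1/H$ is a power of two and
$Hk$ is sufficiently small, there are a prolongation $\PP$ and a $3^d$-point matrix $\A_H$ of the form
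\eqref{eq:AH} such that
\[
\|\I-\A\B_\eps\|_{\M^{-1}}\lesssim Hk+k^3h^2 .
\]
If $k^3h^2$ is also sufficiently small, GMRES in the $\M^{-1}$ inner product converges at a rate independent of $k$.
\end{corollary}
\begin{proof}
Let $\Pi$ be the $L^2$ projection onto the finite element space $V_h$. Let $T_0$ and $T_h$ be $-i\eps$ times the
solution operators of the continuous shifted problem and of its Galerkin approximation, both acting on
$L^2(\Omega)$. For $\eps\sim k^2$ the shifted form is uniformly continuous and coercive in the norm
$\|\nabla z\|+k\|z\|$; cf.\ \cite{GGS}. If $z=T_0g$, then $e^{-ik|X|^2}z$ satisfies a homogeneous Neumann condition on the cube,
and so $\|z\|_{H^2}\lesssim k^2\|g\|$. C\'ea's lemma and the Aubin--Nitsche argument give $\|T_0-T_h\|\lesssim(kh)^2$.

Take an auxiliary finite difference grid of size $h'\le H/2$, with operators $T'$ and $\cC'$. Let $\iota$ be the
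isometry that extends a grid function by constants on the dual cells. The difference scheme is the multilinear
finite element method with trapezoidal quadrature. By Strang's lemma, $\iota T'\iota^*\to T_0$ in norm as $h'\to0$ for fixed
$k$. Choose $h'$ so that $\|\iota T'\iota^*-T_0\|\le(kh)^2$. We use the coarse matrix of this grid, and its prolongation
followed by $\Pi\iota$.

By the identity $T\cA=-i\eps(I-T)$, the operator in \eqref{eq:error} becomes the restriction to $V_h$ of
\[
\Pi\bigl(T_h+i\eps(I-T_h)\,\iota\,\cC'\iota^*\bigr).
\]
With $\iota T'\iota^*$ in place of $T_h$, it has norm $O(Hk)$ by Theorem \ref{thm:main}. By \eqref{eq:cstab},
$\|\cC'\|\lesssim1/k$. So the replacement changes the operator by $O((1+\eps/k)(kh)^2)=O(k^3h^2)$.
\end{proof}

\section{A lower bound for multilinear interpolation}

We now ask whether the usual prolongation could have been kept. We use the finite difference scheme with
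$n=1$ and $\eps\sim k^2$. Let $1/H$ and $H/h$ be integers, and let $\cY$ be the space of fine grid functions that are
multilinear on each cell of the uniform grid of size $H$. We allow every iteration of the form
\begin{equation}\label{eq:flex}
\begin{gathered}
z_s=\cA_\eps^{-1}(r_s-\cA y_s)+y_s,\qquad y_s\in\cY,\qquad
r_s\in\operatorname{span}\{f,\cA z_1,\dots,\cA z_{s-1}\},\\
u_m\in\operatorname{span}\{z_1,\dots,z_m\},
\end{gathered}
\end{equation}
where the coarse corrections $y_s$ are arbitrary. This includes GMRES with zero initial guess, preconditioned by
\eqref{eq:B} with multilinear prolongation, any restriction and any coarse matrix. It also includes flexible GMRES with
inner iterations on the coarse levels, as in multilevel Krylov methods.

\begin{theorem}\label{thm:lower}
In this setting there are $c,C>0$ such that the following holds if $Hk\le c$. There is $f\ne0$ such that every
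iterate \eqref{eq:flex} with $1\le m\le H/(8h)$ and $\|f-\cA u_m\|\le\frac12\|f\|$ satisfies
\[
k\le\Bigl(\frac{Cm}{Hk}\Bigr)^{2m}.
\]
In particular, if $Hk$ is fixed and $k$ is large, halving the residual takes at least a constant multiple of
$\min\{H/h,\ \log k/\log\log k\}$ iterations.
\end{theorem}
\begin{proof}
We first choose $f$ so that every approximate solution is large. Fix $0\ne\phi\in C_c^\infty(\Omega)$ and let
$v=\phi\,e^{i\xi x_1}$, where $\xi=\frac2h\arcsin\frac{kh}2$. Then $\|\cA^*v\|\lesssim k\|v\|$. Let $f\in\cY$ interpolate $v$, so that
$\|f-v\|\lesssim Hk\|v\|$. For small $c$ and $u=u_m$ we get $|(\cA u,v)|\ge\frac14\|f\|\|v\|$. Hence
\begin{equation}\label{eq:large}
\|\cA u\|\le\tfrac32\|f\|\lesssim k\|u\| .
\end{equation}

Next we show that the iterates cannot be large. We have $z_s=\cA_\eps^{-1}(r_s-i\eps y_s)$ and $f\in\cY$. By induction,
$u\in\sum_{s=1}^m\cA_\eps^{-s}\cY$, and so $\cL\cA_\eps^mu\in\sum_{s=1}^m\cL^s\cY$. Multilinear functions are discrete harmonic.
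Therefore $\cL\cA_\eps^mu$ vanishes at all nodes whose distance from the boundary of their coarse cell is at least $mh$.
With $Z=k^{-2}\cA$,
\[
\frac{\cL\cA_\eps^m}{k^2(-i\eps)^m}=(1+Z)\Bigl(1+\frac{ik^2}\eps Z\Bigr)^m=1+\pi_m(Z)Z,
\]
where $\pi_m$ is a polynomial of degree $m$ whose coefficients have moduli summing to at most $C^m$. So
$u=-k^{-2}\pi_m(Z)\cA u$ at those nodes.

For a coarse cell $K$, define $\phi_K$ as follows. In each variable, convolve the indicator function of the middle
three eighths of the edge with $2m$ averaging kernels of width $H/(16m)$, and take the product over the variables.
Then $0\le\phi_K\le1$. The function equals $1$ on the concentric cube of side $H/4$ and vanishes outside the one of
side $H/2$. Its derivatives of order $s\le2m$ are bounded by $(32m/H)^s$, and so are its difference quotients.
Since $mh\le H/8$, we can sum by parts inside $K$ and obtain
\[
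|\langle u,\phi_K\rangle|=k^{-2}|\langle\cA u,\pi_m(Z)\phi_K\rangle|
\le k^{-2}\Bigl(\frac{Cm}{Hk}\Bigr)^{2m}H^{d/2}\|\cA u\|_K .
\]
As $\langle\mathbf1,\phi_K\rangle\sim H^d$, the discrete Poincar\'e inequality on each cell gives
\[
\|u\|\lesssim k^{-2}\Bigl(\frac{Cm}{Hk}\Bigr)^{2m}\|\cA u\|+H|u| .
\]
By \eqref{eq:energy} and \eqref{eq:large}, $|u|\lesssim k\|u\|$, so the last term can be absorbed for small $c$. Inserting
\eqref{eq:large} and enlarging $C$ proves the inequality. The last assertion follows by taking logarithms.
\end{proof}

For $m=1$ and $H\ge8h$ the theorem says that, with multilinear interpolation, no coarse matrix can achieve
$\|\I-\A\B_\eps\|_{\M^{-1}}\le\frac12$ unless $Hk^{3/2}\lesssim1$. This is the mesh condition that appears in the experiments
of \cite{GRN}. For $h\sim k^{-3/2}$ and fixed small $Hk$, the iteration count is unbounded for every coarse solver, while the
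preconditioner of Theorem \ref{thm:main} needs a bounded number of iterations.

\section{Conclusions}

For the impedance problem on a cube with a nontrapping coefficient, the two-level shifted Laplace preconditioner
can converge independently of the wavenumber with a $3^d$-point coarse matrix and a fixed number of coarse points per
wavelength. For finite differences this holds at every fine resolution $h\le H/2$. The method combines a coarse grid that
has the dispersion relation of the fine grid with transfer operators that map the waves of one grid onto those of the
other. Theorem \ref{thm:lower} shows that, for large coarsening ratios, no coarse solver can make up for multilinear
interpolation.

We have not computed the constant in the condition $Hk\le c$, and we report no numerical experiments. The phases
match down to four coarse points per wavelength, but our convergence proof does not reach that resolution. General
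domains, discontinuous coefficients and the fast solution of the coarse system are not covered.

\end{document}
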